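# Two Coin Flips Show That the Chatterjee Distance Is Not a Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chierichetti, Giacchini, and Kumar proved that the distance obtained from the symmetric Chatterjee coefficient can fail the triangle inequality by any factor, and by any additive amount smaller than 1. We prove their theorem with two coin flips and no integration, and we attain the additive amount 1 exactly. An extension of the example gives violations arbitrarily close to 1 for the directed distance, and determines which continuous symmetrizations satisfy the triangle inequality.

*Keywords:* Chatterjee correlation, Triangle inequality, Independence

## 1 Introduction

A correlation coefficient is often turned into a distance so that variables can be clustered or searched. Many methods for these tasks rely on the triangle inequality, so it matters whether the distance satisfies it, at least approximately.

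Let $X,Y$ be real random variables, where $Y$ is non-constant and has law $\mu_Y$. The *Chatterjee correlation coefficient* (Dette et al., 2013; Chatterjee, 2021) is

$$
\xi(X,Y)=\frac{\int \operatorname{Var}\big[\mathrm E[\mathbf 1_{\{Y\ge t\}}\mid X]\big]\,d\mu_Y(t)}{\int \operatorname{Var}\big[\mathbf 1_{\{Y\ge t\}}\big]\,d\mu_Y(t)}. \tag{1}
$$

The denominator is positive for every non-constant $Y$, discrete or not. Taking a conditional expectation cannot increase variance, so $0\le \xi\le 1$. The associated directed and symmetric distances are

$$
d(X,Y)=1-\xi(X,Y),\qquad d'(X,Y)=1-\max\{\xi(X,Y),\xi(Y,X)\}.
$$

The main theorem of Chierichetti et al. (2025, Theorem 2) states that, for each $\rho\in(0,1)$, some random variables $A,B,C$ satisfy both

$$
d'(B,A)+d'(A,C)<\rho\cdot d'(B,C)
\quad\text{and}\quad
d'(B,A)+d'(A,C)<d'(B,C)+\rho-1. \tag{2}
$$

**Our Contributions.** We prove this theorem directly from (1), by taking $B,C$ to be independent fair bits and $A=2B+C$. The three distances are $0$, $0$, and $1$. A single triple therefore works for every $\rho$, and its violation is the largest possible.

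A separate argument, not needed for the main theorem, replaces the bits by digits in a large base. It shows that the pairwise coefficients of finitely many variables can approximate any prescribed values in $[0,1]$. Consequently (2) can also be achieved with $d$ in place of $d'$, and we obtain a criterion for every continuous symmetrization. This answers the questions of Chierichetti et al. about approximate triangle inequalities and about two distances of Fuchs and Wang (2024).

**Related Work.** The only earlier proof of the full theorem that we know is that of Chierichetti et al. (2025). We keep their idea of using functional dependence to make two distances vanish. Their middle variable $A$ is a non-constant function of $B$ and also of $C$, which prevents $B$ and $C$ from being independent. They therefore make $B$ and $C$ nearly independent, derive the joint density, and evaluate the coefficients with an integral formula of Dette et al. (2013) and Dalitz et al. (2024). We reverse the dependence, making $B$ and $C$ functions of $A$, and all of these steps disappear.

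The closest example to ours is due to Li (2015, Section 2), who compares a dependence measure with mutual information using a uniform angle, its cosine, and its sine. Li does not discuss the triangle inequality, but the reported values translate into distances $0$, $0$, and $3/4$, which give (2) for $\rho>1/4$. It is also a textbook observation that two independent variables can both depend on a third. The two properties of $\xi$ that we verify in Section 2 are the easy directions of Chatterjee (2021, Theorem 1.1).

Section 3 uses the familiar idea of storing information at a fine scale. The same idea underlies the failure of weak continuity of $\xi$ (Bücher and Dette, 2024) and the example $kX \bmod 1$ of Fuchs and Wang (2024).

**Notation.** A *fair bit* is a uniform random variable on $\{0,1\}$. We write $\mathbf 1_{\{P\}}$ for the indicator of $P$ and $\lfloor x\rfloor$ for the integer part of $x$. Distances are taken only between non-constant variables.

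**Organization.** Section 2 contains the entire proof of the main theorem. Section 3 treats the directed distance, Section 4 treats other symmetrizations, and Section 5 concludes.

## 2 Symmetric Case

The construction consists of a two-digit binary number and its digits.

**Lemma 1.** *Let $B,C$ be independent fair bits, and let $A=2B+C$. Then*

$$
\xi(A,B)=\xi(A,C)=1\qquad\text{and}\qquad \xi(B,C)=\xi(C,B)=0.
$$

In words, the number determines both digits, while neither digit says anything about the other. We first derive the main theorem and then verify the lemma.

**Theorem 2.** *There are random variables $A,B,C$ with $d'(B,A)=d'(A,C)=0$ and $d'(B,C)=1$. They satisfy (2) for every $\rho\in(0,1)$.*

*Proof.* Since $\xi\le1$, the variables of Lemma 1 have these three distances. Each inequality in (2) then reads $0<\rho$. □

The same triple recovers the result of Chierichetti et al. (2025, Theorem 3) on shifted distances.

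**Theorem 3.** *For $c\ge1$, the triangle inequality holds for $d'_c=d'+c-1$ exactly when $c\ge2$.*

*Proof.* All values of $d'_c$ lie in $[c-1,c]$, and Theorem 2 gives a triangle with sides $c-1$, $c-1$, and $c$. So the triangle inequality holds exactly when $c\le2(c-1)$. □

*Proof of Lemma 1.* Let $Y$ be either $B=\lfloor A/2\rfloor$ or $C=A\bmod 2$. As $Y$ is a function of $A$, we have $\mathrm E[\mathbf 1_{\{Y\ge t\}}\mid A]=\mathbf 1_{\{Y\ge t\}}$ for all $t$. The numerator in (1) thus equals the denominator, and $\xi(A,Y)=1$.

By independence, $\mathrm E[\mathbf 1_{\{C\ge t\}}\mid B]$ and $\mathrm E[\mathbf 1_{\{B\ge t\}}\mid C]$ are constants for each $t$. Their variances vanish, so $\xi(B,C)=\xi(C,B)=0$. □

This completes the proof of the main theorem. Like the original construction, ours uses a variable with atoms, but this can be avoided. Let $A$ be uniform on $[0,1]$, and form the binary expansions of $B$ and $C$ from its odd-position and even-position digits. Then $B$ and $C$ are independent, uniform, and functions of $A$, so the same proof applies.

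## 3 Asymmetric Case

To violate the directed triangle inequality in the same way, we need $\xi(B,A)$ to be close to 1. This happens in a large base, where the leading digit of $A$ almost decides each event $\{A\ge t\}$. The later digits are then free to carry information about other variables.

**Lemma 4.** *Fix integers $n,k\ge2$ and numbers $m_{ij}\in[0,1]$ for distinct $i,j\in\{1,\dots,n\}$. Take the following mutually independent variables:*

*(i) $D_i$, uniform on $\{1,\dots,k\}$;*

*(ii) $S_{ij}$, Bernoulli with mean $m_{ij}$;*

*(iii) $U_i$, uniform on $[0,1)$.*

*Define*

$$
X_i=D_i+\sum_{j\ne i}\frac{S_{ij}D_j}{(k+1)^j}+\frac{U_i}{(k+1)^n}.
$$

*Then $(X_1,\dots,X_n)$ has a joint density, and $|\xi(X_i,X_j)-m_{ij}|\le 24/k$ for all $i\ne j$.*

Thus $X_i$ has its own leading digit and, with probability $m_{ij}$, also stores the leading digit of $X_j$. The lemma strengthens Theorem 6 of Chierichetti et al. (2025), which gives the factor $0.92$ and the additive violation $0.05$.

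**Theorem 5.** *For each $\rho\in(0,1)$, there are random variables $A,B,C$ with a joint density that satisfy (2) with $d$ in place of $d'$.*

*Proof.* Apply Lemma 4 with $(A,B,C)=(X_1,X_2,X_3)$, with $m_{23}=m_{32}=0$, and with all other $m_{ij}=1$. Choose $k$ so that $24/k<\rho/3$. Then

$$
d(B,A)+d(A,C)<\frac{2\rho}{3}\qquad\text{and}\qquad d(B,C)>1-\frac{\rho}{3}.
$$

The second bound shows that both $\rho\cdot d(B,C)$ and $d(B,C)+\rho-1$ exceed $2\rho/3$. □

We prove the lemma by computing a variance exactly for the leading digit and then bounding the effect of the other digits.

*Proof of Lemma 4.* Given all the $D_i$ and $S_{ij}$, the vector $(X_1,\dots,X_n)$ is uniform on a cube. Hence it has a joint density.

Since $\sum_{\ell=1}^n k(k+1)^{-\ell}=1-(k+1)^{-n}$, we have $\lfloor X_i\rfloor=D_i$. For $\ell\ne i$, the $\ell$-th fractional digit of $X_i$ in base $k+1$ is $S_{i\ell}D_\ell$, and the fractional part of $(k+1)^nX_i$ is $U_i$. Conditioning on $X_i$ is therefore the same as conditioning on the list

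$$
D_i,\qquad (S_{i\ell}D_\ell)_{\ell\ne i},\qquad U_i.
$$

Fix $i\ne j$ and $t\in\mathbb R$. Put $I=\mathbf 1_{\{X_j\ge t\}}$, $J=\mathbf 1_{\{D_j\ge t\}}$, and $p=\mathrm E[J]$. The entries of the list other than $S_{ij}D_j$ are jointly independent of $(S_{ij},D_j)$. The entry $S_{ij}D_j$ equals $D_j\ge1$ when $S_{ij}=1$, and equals $0$ otherwise. It follows that $\mathrm E[J\mid X_i]=p+S_{ij}(J-p)$, and so

$$
\operatorname{Var}\big[\mathrm E[J\mid X_i]\big]=m_{ij}\operatorname{Var}[J]. \tag{3}
$$

The indicators $I$ and $J$ can differ only when $D_j=\lfloor t\rfloor$. Thus $\mathrm E|I-J|\le1/k$, and by Jensen's inequality $\mathrm E\big|\mathrm E[I\mid X_i]-\mathrm E[J\mid X_i]\big|\le1/k$. For any $[0,1]$-valued variables $V,W$,

$$
\big|\operatorname{Var}[V]-\operatorname{Var}[W]\big|
=\Big|\mathrm E\big[(V-W)(V+W-\mathrm E[V+W])\big]\Big|
\le2\,\mathrm E|V-W|.
$$

Replacing $J$ by $I$ therefore changes each side of (3) by at most $2/k$, which gives

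$$
\Big|\operatorname{Var}\big[\mathrm E[I\mid X_i]\big]-m_{ij}\operatorname{Var}[I]\Big|\le\frac4k. \tag{4}
$$

The distribution function $F$ of $X_j$ is continuous, so $F(X_j)$ is uniform on $[0,1]$. The denominator of $\xi(X_i,X_j)$ is then $\int_0^1u(1-u)\,du=1/6$. Integrating (4) against $\mu_{X_j}$ and dividing by this denominator proves the bound. □

## 4 Other Symmetrizations

For a symmetric function $\Phi:[0,1]^2\to[0,\infty)$, Fuchs and Wang (2024) and Chierichetti et al. (2025) consider the distance

$$
d'_\Phi(X,Y)=\Phi\big(d(X,Y),d(Y,X)\big).
$$

Suppose that $\Phi$ vanishes whenever one argument is $0$, and that $\Phi(1,1)>0$. Then Lemma 1 already violates the triangle inequality, with sides $0$, $0$, and $\Phi(1,1)$. This recovers Theorem 8 of Chierichetti et al. (2025). For continuous $\Phi$, Lemma 4 gives a complete answer.

**Theorem 6.** *Let $\Phi:[0,1]^2\to[0,\infty)$ be symmetric and continuous, and let $K\ge1$ and $h\ge0$. The inequality*

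$$
d'_\Phi(B,C)\le K\big(d'_\Phi(B,A)+d'_\Phi(A,C)\big)+h \tag{5}
$$

*holds for all non-constant $A,B,C$ if and only if $\max\Phi\le2K\min\Phi+h$. The criterion is the same if only triples with a joint density are allowed.*

*Proof.* The condition is sufficient because every value of $d'_\Phi$ lies between $\min\Phi$ and $\max\Phi$.

Conversely, let $\Phi$ attain its minimum at $(u,v)$ and its maximum at $(u',v')$. Apply Lemma 4 with $(A,B,C)=(X_1,X_2,X_3)$ and

$$
m_{21}=m_{13}=1-u,\quad m_{12}=m_{31}=1-v,\quad m_{23}=1-u',\quad m_{32}=1-v'.
$$

As $k\to\infty$, continuity shows that the left side of (5) tends to $\max\Phi$ and the right side tends to $2K\min\Phi+h$. □

For example, write $x=\xi(X,Y)$ and $y=\xi(Y,X)$, and consider the distances

$$
1-\min\{x,y\},\qquad 1-\frac{x+y}{2},\qquad 1-xy,\qquad 1-\max\{0,x+y-1\}.
$$

Chierichetti et al. (2025, Section 6) asked whether the first two satisfy an approximate triangle inequality, and whether the last two are metrics. Each comes from a continuous $\Phi$ with minimum $0$ and maximum $1$. Hence each fails (5) for every $K\ge1$ and every $h\in[0,1)$.

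## 5 Conclusion

The failure of the triangle inequality for $d'$ follows from the two extreme values of $\xi$ alone. Theorem 2 therefore holds for the max-symmetrization of any $[0,1]$-valued coefficient that equals $0$ under independence and $1$ when its second argument is a function of its first.

For the Chatterjee coefficient itself, Lemma 4 shows that every matrix with entries in $[0,1]$ and unit diagonal is a limit of matrices of pairwise coefficients. We have not determined which of these matrices are attained exactly.
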